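# The Quasi-Polynomial Complexity of Gradient-Flow Training with Piecewise Analytic $C^2$ Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a $C^2$ potential given by an oracle needs exponentially many queries in the number $n$ of output bits. This paper determines what remains of that barrier when the potential is the training loss of an explicit network. We consider fixed depth, square loss, and polynomially bounded data, initial weights, and training time. Activations are piecewise analytic and satisfy mild growth and computability conditions.

If the activation is $C^k$ with $k\ge2$, we compute the trained weights in quasi-polynomial time. Up to polynomial factors the cost is $(m\sqrt\nu)^{\log_k\nu}$. Here $m$ is the number of neurons times the number of samples, $\nu=n+\Lambda+8$, and $\Lambda$ bounds the training time multiplied by the Lipschitz constant of the gradient.

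The exponent of $m$ is optimal under the strong exponential time hypothesis. For every such activation in $C^k\setminus C^{k+1}$, that hypothesis excludes time $m^{(1-\varepsilon)\log_k n}$, already for one neuron with $\Lambda=1$ and $n$ any fixed positive power of $m$. If the $(k+1)$st derivative jumps at zero, an analogous lower bound holds for estimating the loss to constant error after polynomial training time. Under the exponential time hypothesis, gradient flow with a $C^2$ activation of this class is therefore second-order polynomial-time computable exactly when the activation is analytic.

## 1 Introduction

Gradient flow is the standard idealization of neural-network training, so it is natural to ask how hard its outcome is to compute. Maruyama (2026) studies this question in the second-order framework of Kawamura and Cook (2012). Backpropagation through certified $C^2$ networks is shown there to lie in $\mathrm{FP}_2$, while the endpoint of gradient flow lies in $\mathrm{FPSPACE}_2\setminus\mathrm{FP}_2$. Flow solving is accordingly listed among the computational barriers in training.

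The lower bound behind this conclusion does not involve a network. It hides bumps in a potential at places that the algorithm has not queried. A training loss is specified completely by an activation, an architecture, and a data set, and leaves no such hiding places. Hardness results for differential equations likewise use right-hand sides built for the purpose (Kawamura, 2010; Kawamura et al., 2014). On the algorithmic side, Taylor methods handle analytic equations (Müller, 1987; Pouly and Graça, 2016). Once an activation has a breakpoint, we know of no earlier time bound that is subexponential in the precision and the network size.

This paper classifies the problem for piecewise analytic $C^2$ activations, at fixed depth and with polynomially bounded inputs. Besides the usual analytic activations, the class contains the cubed ReLU of the Deep Ritz method (E and Yu, 2018) and the cubic B-spline used in Kolmogorov–Arnold networks (Liu et al., 2025). Under standard hypotheses, every nonanalytic member has a complexity strictly between polynomial and exponential time.

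Our first result is a quasi-polynomial algorithm, which applies to general differential equations given by bounded-depth piecewise analytic $C^1$ programs. It does not attempt to find all breakpoint crossings. It fixes an approximate schedule of branches, solves the resulting analytic equations, and reads off a better schedule. Each round multiplies the number of correct bits by $k$ and the length of the schedule by a polynomial.

Our second result shows that these $\log_k n$ rounds of branching are unavoidable. The gradient flow of one neuron on $m$ samples can enumerate about $m^{\log_k n}$ truth assignments and record in its first $n$ bits whether one satisfies a formula. This works for every activation in the class that is $C^k$ but not $C^{k+1}$. When the relevant breakpoint is zero, a saddle can amplify the answer into a constant change of the training loss.

Kawamura et al. (2014) ask whether smoothness really reduces the complexity of solving a differential equation. For explicit training flows we obtain a quantitative answer: under the strong exponential time hypothesis, each additional derivative lowers the optimal exponent, in proportion to $1/\log k$.

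Section 2 fixes the model. Sections 3 and 4 state the upper and lower bounds, and Section 5 gives the classification. The appendices contain the proofs, two variants of the lower bound, and further related work.

## 2 Piecewise analytic programs and networks

Real inputs are given by Cauchy names, and a precision request $n$ asks for error $2^{-n}$. For vectors, $|\cdot|$ is the maximum norm. Running times count bit operations. Our algorithm reads each name once, and we omit the cost of doing so. Constants may depend on $k$ and on the fixed scalar functions in use.

**Definition 1 (Tame functions).** A function $g:\mathbb R\to\mathbb R$ is *tame* if finitely many rational *breakpoints* cut $\mathbb R$ into closed intervals, called *pieces*, and there is a constant $c$ such that for every piece $I$ and every $R\ge2$:

1. $g|_I$ extends to a holomorphic *branch* $g_I$, bounded by $R^c$, on the complex $R^{-c}$-neighborhood of $I\cap[-R,R]$.
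2. At real dyadic points $a$ in the neighborhood of half that radius, $g_I^{(j)}(a)$ is computable to error $2^{-p}$ in time polynomial in $R$, $j$, $p$, and the length of $a$.

We discard breakpoints at which $g$ is analytic. The *order* of a nonanalytic tame function is the largest $k$ for which it is $C^k$.

The order is finite, since branches with the same Taylor series coincide. The derivative of a tame $C^1$ function is tame. Tanh, the logistic function, softplus, GELU, and SiLU are tame and analytic. The function $\max(x,0)^{k+1}$ and the cardinal B-spline of degree $k+1$ are tame of order $k$.

**Definition 2 (Certified flow instances).** A *$k$-program* is a straight-line program with inputs $x\in\mathbb R^d$, real constants, sums of arbitrary fan-in, binary products, and unary gates from a fixed finite catalogue of tame $C^{k-1}$ functions. Write $z(x)$ for the vector of all its values, including inputs and constants, and $F(x)\in\mathbb R^d$ for its outputs. A *switch* is a pair consisting of a unary gate and one of its breakpoints.

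A *flow instance* consists of a $k$-program, an initial point, a dyadic horizon $T$, and unary integers $B\ge2$ and $\Lambda\ge0$. It carries the following promises.

- The solution of $X'=F(X)$ exists on $[0,T]$.
- $B$ bounds the program size, $T$, the bit length of $T$, and $|z(x)|$ for all $x$ within distance $1$ of the trajectory.
- $F$ is $L$-Lipschitz on every unit ball centered on the trajectory, where $TL\le\Lambda$.

The parameter $\Lambda$ is that of Maruyama (2026). Our magnitude convention is stricter, since $B$ itself is unary and not only its logarithm.

For a dense network $f_\theta$, with or without biases, training means the flow
$$
\theta'=-\nabla J(\theta),\qquad J(\theta)=\tfrac12\sum_i\|f_\theta(x_i)-y_i\|_2^2. \tag{1}
$$
A *single-neuron instance of size $m$* has $f_w(x)=\sigma(\langle x,w\rangle)$, with $m$ samples and at most $m$ weights. All its features, labels, and initial weights are bounded by a constant depending only on $\sigma$.

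The lower bounds use two hypotheses about deterministic algorithms for formulas with $V$ variables (Impagliazzo and Paturi, 2001). ETH implies that 3-SAT is not solvable in time $2^{o(V)}$. SETH states that for every $\varepsilon>0$ there is an $r$ such that $r$-SAT is not solvable in time $O(2^{(1-\varepsilon)V})$.

## 3 Gradient flow is quasi-polynomial time

We first state the algorithmic result for general vector fields.

**Theorem 1 (Piecewise analytic flows).** *Fix $k\ge2$. For a flow instance whose $k$-program has depth $\Delta\ge1$ and $m$ switches, $X(T)$ is computable to error $2^{-n}$ in time*
$$
(B^\Delta\nu)^{O(1)}\,(1+m\sqrt\nu)^{\log_k\nu},\qquad \nu=n+\Lambda+8. \tag{2}
$$

The dimension is unrestricted. No margin, transversality condition, or bound on the number of crossings is assumed. For training flows, the certificates can be derived from the input.

**Corollary 1 (Network training).** *Fix a depth bound and a tame activation $\sigma\in C^k$ with $k\ge2$. Let a unary integer $B_0\ge2$ bound the network size, the number of samples, $T$ and its bit length, and the magnitudes of all data and initial parameters. Then the endpoint of (1) is computable to error $2^{-n}$ in time $(B_0+n)^{O(\log(B_0+n))}$.*

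*Given a valid $\Lambda$, the time is $(B_0\nu)^{O(1)}(m\sqrt\nu)^{\log_k\nu}$, where $m$ is the number of neurons times the number of samples. If $\sigma$ is analytic, the time is polynomial in $B_0+n$.*

**Remark 1 (The role of smoothness).** Using the wrong branch within distance $\delta$ of a breakpoint changes a $C^{k-1}$ gate by $O(\delta^k)$. The algorithm iterates this improvement from $\delta$ to $\delta^k$, which requires $k\ge2$. For networks, this is the $C^2$ assumption under which Maruyama (2026) analyzes backpropagation. ReLU, squared ReLU, and ELU are outside this class.

## 4 Matching lower bounds for one neuron

The exponent $\log_k n$ is already necessary for the smallest architecture.

**Theorem 2 (Optimality of the exponent).** *Let $\sigma$ be tame of order $k\ge2$, and fix a rational $\alpha>0$. Consider computing $w(T)$ to $n=\lceil m^\alpha\rceil$ bits for single-neuron instances of size $m$ with dyadic inputs, $T\le1$, and $\Lambda=1$.*

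1. *Under SETH, this is impossible in time $O(m^{(1-\varepsilon)\log_k n})$, for every $\varepsilon>0$.*
2. *Under ETH, it is impossible in time $m^{o(\log m)}$.*
3. *Unconditionally, for infinitely many $m$ there is such an instance for which every piecewise polynomial curve within $2^{-n}$ of $w$ on $[0,T]$ satisfies $\sum_{\mathrm{pieces}}(1+\deg)\ge m^{(1-o(1))\log_k n}$.*

On these instances Corollary 1 gives time $m^{(1+\alpha/2+o(1))\log_k n}$. Since $\alpha$ can be arbitrarily small, the leading constant in the exponent of $m$ is sharp. Part 3 applies to any solver that outputs a piecewise polynomial trajectory, however it chooses its steps and orders.

The proof has two parts. A shallow network of integrators enumerates truth assignments using nested clocks (Lemma 4). The gradient flow of one neuron then simulates that network at a precision cost exponential only in its depth (Lemma 5).

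High output precision can be replaced by a longer training time.

**Theorem 3 (Leaving a plateau).** *Let $\sigma$ be tame of order $k\ge2$, and suppose that $\sigma^{(k+1)}$ jumps at $0$. There is a constant $\gamma_0>0$ with the following property. Fix a rational $\alpha>0$, and consider single-neuron instances of size $m$ with dyadic inputs and $T=\lceil m^\alpha\rceil$. Distinguishing*
$$
J(w(0))-J(w(T))\le\gamma_0\qquad\text{from}\qquad J(w(0))-J(w(T))\ge2\gamma_0
$$
*is impossible in time $O(m^{(1-\varepsilon)\log_kT})$ for every $\varepsilon>0$ under SETH. It is impossible in time $m^{o(\log m)}$ under ETH.*

The inputs in Theorem 3 have polynomially many bits. Only the requested output is coarse.

## 5 Classification of training flows

Corollary 1 and Theorem 2 together give a dichotomy.

**Corollary 2 (Activation dichotomy).** *Assume ETH, and let $\sigma$ be a tame $C^2$ activation. For networks of at most a fixed depth, encoded as in Corollary 1, the gradient-flow endpoint is in $\mathrm{FP}_2$ if and only if $\sigma$ is analytic.*

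The upper bound also shows that none of these problems is NP-hard under polynomial-time reductions, unless NP has quasi-polynomial algorithms.

**Table 1: Complexity of gradient flow.** Activations are tame and $k\ge2$.

| Problem | Upper bound | Lower bound |
|---|---|---|
| Oracle $C^2$ potential (Maruyama, 2026) | $\mathrm{FPSPACE}_2$ | $2^{\Omega(n)}$ queries |
| Fixed depth, analytic activation | $\mathrm{FP}_2$ | |
| One neuron of order $k$, $n=\lceil m^\alpha\rceil$, $\Lambda=1$ | $m^{(1+\alpha/2+o(1))\log_kn}$ | $m^{(1-\varepsilon)\log_kn}$ under SETH |
| Plateau problem of Theorem 3 | $m^{O(\log m)}$ | $m^{(1-\varepsilon)\log_kT}$ under SETH |

## 6 Conclusion

For fixed-depth networks with tame $C^2$ activations and polynomially bounded inputs, the exponential oracle barrier disappears. A quasi-polynomial barrier replaces it under ETH whenever the activation has a breakpoint. Under SETH, the order of the activation determines the exponent of the sample size. At $\Lambda=1$, our bounds still differ by a factor of about $n^{(\log_kn)/2}$, and we do not know whether this factor can be removed.

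## A Proofs

We use two standard computational facts.

- The real roots of a nonzero rational polynomial can be approximated to $p$ bits in time polynomial in $p$ and the length of its coefficient list (Basu et al., 2006).
- In a straight-line program with $A$ gates that are $L_j$-Lipschitz on boxes containing their arguments, input and local errors at most $\delta$ cause output error at most $(A+1)\delta\prod_j(1+L_j)$ (Maruyama, 2026, Lemma 4).

### A.1 Programs with frozen branches

A *pattern* $\pi$ assigns a piece to each unary gate. Replacing these gates by the corresponding branches gives a program with values $z^\pi$ and outputs $F^\pi$. The pattern is *$\delta$-valid at $x$* if each unary gate's argument in the original program is within $\delta$ of its assigned piece.

**Lemma 1 (Frozen programs).** *One can compute a power of two $K=B^{O(\Delta)}$, with $K\ge\max(16,B)$, such that $z$ is $K$-Lipschitz on $\{x:|z(x)|\le B\}$ and the following holds. Suppose that $|z(x)|\le B$, that $\delta\le1/K$, and that $\pi$ is $\delta$-valid at $x$. Then $z^\pi$ is holomorphic, bounded by $K$, and $K$-Lipschitz on the closed complex polydisc of radius $1/K$ about $x$, and*
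$$
|z^\pi(x)-z(x)|\le K\delta^k .
$$

*Proof.* Definition 1 and Cauchy's estimates give a number $B_1=B^{O(1)}$, with $B_1\ge B$, that has three properties whenever $\delta\le1/B_1$:

- Every original gate is $B_1$-Lipschitz on real arguments bounded by $B$.
- Every frozen gate is holomorphic and $B_1$-Lipschitz within complex distance $1/B_1$ of its original argument at $x$.
- At that argument, the frozen and original gates differ by at most $B_1\delta^k$.

For the third property, take $1/B_1$ below the gaps between breakpoints. The original and assigned pieces are then equal or adjacent. Adjacent branches have the same derivatives through order $k-1$ at their common breakpoint, so Taylor's theorem applies.

Choose $K\ge(2B_1)^{\Delta+2}$. For complex $x'$ with $|x'-x|\le2/K$, induction on $j$ shows that each value of depth $j$ in $z^\pi(x')$ differs from its counterpart in $z(x)$ by at most
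$$
(2B_1)^j\bigl(|x'-x|+\delta^k\bigr)<1/B_1 .
$$
Thus all arguments stay in the neighborhoods above. This gives holomorphy, the magnitude bound, and the error bound. Composing the gate bounds gives Lipschitz constant $B_1^\Delta$ for both programs. □

### A.2 Refining a schedule

Fix $h\le K^{-6}$ and a solution $X$ on $[0,h]$ with dyadic initial point and $|z(X(t))|\le B$. Then $t\mapsto z(X(t))$ is $K^2$-Lipschitz.

A *schedule* is a partition of $[0,h]$ into intervals with dyadic endpoints, together with one pattern per interval. It is *$\delta$-valid* if each pattern is $\delta$-valid at $X(t)$ throughout its closed interval. All endpoints and initial points below have bit length $\mathrm{poly}(K,\nu)$.

**Lemma 2 (Solving along a schedule).** *Suppose we are given a $\delta$-valid schedule with $P$ intervals, where $\delta\le K^{-3}$, and an integer $q\ge1$. In time $P\cdot\mathrm{poly}(K,\nu,q,\log P)$ one can compute, on each interval, rational polynomials of degree at most $q$ that approximate $z(X(t))$ to error $2K\delta^k+K^{-3q}$.*

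*Proof.* Let $Y'=F^{\pi(t)}(Y)$ with $Y(0)=X(0)$. As long as $|Y-X|\le1/K$, Lemma 1 gives
$$
|Y'-X'|\le K|Y-X|+K\delta^k .
$$
Hence $Y$ exists on $[0,h]$ and $|Y-X|\le(e^{Kh}-1)\delta^k\le\delta^k$. Consequently $Z(t)=z^{\pi(t)}(Y(t))$ is within $2K\delta^k$ of $z(X(t))$. It remains to approximate $Z$.

Consider an interval beginning at $a$, and put $r=1/(2K^2)$. By Picard iteration, every solution of its frozen equation that starts within $1/(2K)$ of $X(a)$ is holomorphic for $|t-a|\le r$ and remains in the polydisc of Lemma 1. All its gate values are bounded there by $K$. On the interval, their Taylor polynomials of degree $q$ therefore have error at most
$$
2K(h/r)^{q+1}\le2K(2K^{-4})^{q+1}\le\tfrac12K^{-3q}. \tag{3}
$$

The coefficients are computed order by order. From those of the solution through order $j$, truncated power-series arithmetic gives those of every gate through order $j$. The differential equation then gives order $j+1$ of the solution. A unary gate needs only the derivatives of its branch at the constant term of its argument.

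This computation has $\mathrm{poly}(K,q)$ operations. By Cauchy's estimates, its intermediate values and the Lipschitz constants of its operations near those values are at most $2^{\mathrm{poly}(K,q)}$. Polynomially many guard bits therefore suffice.

Now pass through the intervals in order, using Taylor degree $O(q+\log P)$ so that each step has error at most $K^{-3q-2}/P$. Errors grow by a total factor of at most $e^{Kh}\le2$. The resulting errors in the starting points change $Z$ by at most $2K^{-3q-1}\le K^{-3q}/4$. At each starting point, output the Taylor polynomials of degree $q$, rounded with additional error at most $K^{-3q}/4$. Together with (3), this proves the bound. □

**Lemma 3 (Refinement).** *Put $\delta_i=K^{-2-k^i}$. From a $\delta_i$-valid schedule with $P$ intervals, one can compute a $\delta_{i+1}$-valid schedule with at most $P(1+mk^{i+1})$ intervals in time $P\cdot\mathrm{poly}(K,\nu,k^i,\log P)$.*

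*Proof.* Write $\delta=\delta_i$ and apply Lemma 2 with $q=k^{i+1}$. Since $K^{-3q}\le K^{-2k-q}=\delta^k$, the polynomials have error at most $3K\delta^k$.

On each old interval, consider each switch, with breakpoint $b$ and polynomial $p$ approximating the gate's argument. If $p$ is nonconstant, approximate every root of $p-b$ in the interval to error $\delta^k/K$, and cut at these approximations. This makes at most $mq$ cuts per old interval. On each new interval, assign to each gate a piece $I$ containing the value of its polynomial $p$ at the midpoint.

Let $t$ belong to a new interval. If $p(t)\in I$, the true argument is within $3K\delta^k$ of $I$. Otherwise $p$ equals an endpoint of $I$ at some $t_*$ between the midpoint and $t$. Some cut is within $\delta^k/K$ of $t_*$, and no cut is interior to the new interval. Hence the end of the interval on the side of $t$ is also that close to $t_*$, and $|t-t_*|\le\delta^k/K$. The true argument at $t$ is then within
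$$
3K\delta^k+K^2\cdot\delta^k/K\le K^2\delta^k=K^{2-2k-k^{i+1}}\le\delta_{i+1}
$$
of $I$. The last inequality uses $k\ge2$. □

### A.3 The upper bounds

*Proof of Theorem 1.* First consider a window of length $h\le K^{-6}$. Approximating $z(X(0))$ to error $K^{-4}$ gives a schedule with one interval. It is $\delta_0$-valid because $K^{-4}+K^2h\le K^{-3}$.

Apply Lemma 3 a total of $R=\lfloor\log_k\nu\rfloor$ times, and then apply Lemma 2 with $q=k^{R+1}>\nu$. Since $z$ includes the inputs, this gives $X(h)$ to error $3K^{1-2k-q}$. After rounding, the error is at most $K^{-\nu}$.

For $m=0$, every schedule has one interval. For $m\ge1$, the number of intervals is at most
$$
\prod_{i=1}^R(1+mk^i)\le e\,m^Rk^{R(R+1)/2}\le e\sqrt\nu\,(m\sqrt\nu)^{\log_k\nu}.
$$
Each interval costs $\mathrm{poly}(K,\nu)$.

Divide $[0,T]$ into $K^7$ equal windows, which have length at most $K^{-6}$. Round the initial point to error $K^{-\nu}$, and start each window at the preceding output. By the Lipschitz promise, the accumulated error never exceeds
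$$
(K^7+1)K^{-\nu}e^\Lambda\le2^{-n-1}.
$$
Inductively, each window thus starts within $1/2$ of the true trajectory. Its solution moves by at most $Bh<1/2$, so the promises apply throughout the window. Summing the costs gives (2). □

*Proof of Corollary 1.* The energy identity $\frac d{dt}J(\theta)=-\|\theta'\|_2^2$ and Cauchy–Schwarz give
$$
\|\theta(t)-\theta(s)\|_2^2\le(t-s)\bigl(J(\theta(s))-J(\theta(t))\bigr),\qquad s\le t. \tag{4}
$$
Tame functions grow polynomially, and the depth is fixed. Hence $J(\theta(0))\le B_0^{O(1)}$. Since $J\ge0$, the flow exists on $[0,T]$ and remains bounded by $B_0^{O(1)}$.

Backpropagation computes $-\nabla J$ by a $k$-program of constant depth and polynomial size, with catalogue $\{\sigma,\sigma'\}$. Its values and its Lipschitz constant near the trajectory are $B_0^{O(1)}$. So $B$ and $\Lambda$ can be taken to be fixed powers of $B_0$. The program has $O(m)$ switches, and none if $\sigma$ is analytic. Apply Theorem 1, noting that $O(1)^{\log_k\nu}=\nu^{O(1)}$. □

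### A.4 Enumeration by integrators

Put $\varphi(x)=x^k\operatorname{sgn}x$, so that $\varphi(xy)=\varphi(x)\varphi(y)$. An *integrator network* has a source node $0$, of depth $0$ and with output $f_0\equiv1$. Every other node $g$ has a positive depth and satisfies
$$
v_g=\sum_{g'}a_{gg'}f_{g'},\qquad f_g(t)=\int_0^t\varphi(v_g(s))\,ds .
$$
The coefficients are rational, and the sum ranges over nodes of smaller depth.

A *signal of depth $j$* is a rational linear combination of outputs of depth at most $j$. The network is *$H$-bounded on $[0,T_0]$* if $H\ge2$ bounds $T_0$, the number of nodes, $\sum_{g,g'}|a_{gg'}|$, and all $|v_g(t)|$ for $t\le T_0$.

**Lemma 4 (Enumeration).** *Let a CNF formula have $V=D\mu$ variables and $N\le2^V$ clauses. In time $\mathrm{poly}(2^\mu,V,N)$ one can construct an integrator network of depth $D+4$ with $O(D2^\mu+N)$ nodes. It is $H$-bounded on $[0,2^V]$ for some $H=2^{O(V)}$. It has two signals $A$ and $u$, each with coefficients of absolute sum at most $H$, such that:*

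1. *$A$ is nonnegative, nondecreasing, and constant for $t\ge1$. It vanishes identically if the formula is unsatisfiable. Otherwise $1\le A(1)\le2^{O(V)}$.*
2. *$u$ runs from $0$ to $1$ on each of $2^V$ disjoint closed subintervals of $[0,1]$.*

*Proof.* **A smooth step.** Let $N_k$ be the cardinal B-spline of degree $k$. It is nonnegative, supported on $[0,k+1]$, and symmetric. Its integral is $1$, and its integer translates sum to $1$ (de Boor, 2001). Since $\varphi(x)=2\max(x,0)^k-x^k$ and a $(k+1)$st difference annihilates $x^k$, its usual formula can be written as
$$
N_k(x)=\frac1{2\,k!}\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\varphi(x-j).
$$
Define
$$
\psi(x)=\tfrac32\sum_{i=0}^{2k-1}N_k(3kx-i),\qquad \zeta(x)=\int_0^x\psi .
$$
Then $\psi\ge0$ is supported on $[0,1]$, is symmetric about $1/2$, has integral $1$, and equals $3/2$ on $[1/3,2/3]$. Thus $\zeta$ increases from $0$ to $1$. On $[1/3,2/3]$ it runs linearly from $1/4$ to $3/4$. If $v$ is a signal of depth $j$, then $\int_0^t\psi(v)$ is a signal of depth $j+1$ that uses $O(1)$ new nodes.

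**Clocks and pulses.** Call a signal $u$ a *clock of speed $S$* if $\{t\ge0:0<u(t)<1\}$ is a finite disjoint union of open intervals of length $1/S$, on each of which $u$ is affine with slope $S$ or $-S$. We call these intervals *rising* or *falling*, respectively.

For $I=[a,a+3\ell]\subseteq[0,1]$, put
$$
G_I(x)=\zeta\Bigl(\frac{x-a}\ell\Bigr)-\zeta\Bigl(\frac{x-a-2\ell}\ell\Bigr),\qquad
\Pi_I[u](t)=S\int_0^tG_I'(u(s))\,ds .
$$
The function $G_I$ takes values in $[0,1]$, is supported on $I$, and equals $1$ on the middle third of $I$. The signal $\Pi_I[u]$ needs one more layer and $O(1)$ nodes. Because $G_I(0)=G_I(1)=0$, the chain rule gives
$$
\Pi_I[u]=\begin{cases}G_I(u)&\text{on rising intervals},\\-G_I(u)&\text{on falling intervals},\\0&\text{elsewhere}.\end{cases} \tag{5}
$$

**Nested clocks.** Let $M=2^\mu$. Partition $[0,1]$ into equal intervals $I_1,\dots,I_M$, and let $I_i'$ be the middle third of $I_i$. Define
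$$
u_1(t)=t=\int_0^t\varphi(1),\qquad u_{j+1}=2\sum_{i=1}^M\Pi_{I_i'}[u_j]-\tfrac12 .
$$
By (5), $0<u_{j+1}<1$ holds exactly when $u_j$ is rising and lies in the linear part of one of the two flanks of some $G_{I_i'}$. There $2G_{I_i'}$ has slope $\pm27M$. By induction, $u_j$ is a clock of depth $j$ and speed $(27M)^{j-1}$. Each rising interval of $u_j$ contains one rising interval of $u_{j+1}$ for each $i$, and on that interval $u_j\in I_i'$.

Put $u=u_{D+1}$ and $S=(27M)^D$, and call the rising intervals of $u$ *leaves*. They correspond bijectively to tuples $(i_1,\dots,i_D)\in\{1,\dots,M\}^D$. This proves part 2. On the leaf with that tuple, $\Pi_{I_i}[u_j]$ equals $1$ if $i=i_j$ and $0$ otherwise.

**Testing clauses.** Split the variables into $D$ blocks of size $\mu$, and index the assignments to each block by $1,\dots,M$. Leaves now correspond to full assignments. For a clause $c$, put
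$$
q_c=\sum_{j=1}^D\ \sum_{i:\ \text{assignment $i$ to block $j$ satisfies }c}\Pi_{I_i}[u_j].
$$
We have $|q_c|\le D$ at all times. On a leaf, $q_c$ is a constant nonnegative integer, and it is zero exactly when $c$ is violated.

Let $E_1,E_2,E_3$ be the thirds of $[0,1]$, and set
$$
p_a=\tfrac12+(D+1)\bigl(\Pi_{E_a}[u]-1\bigr),\qquad a=1,2,3 .
$$
Always $p_a\le1/2$, and outside the $a$th thirds of the leaves $p_a\le-D-1/2$. Within these thirds, the graph of $p_a$ is the same up to translation for all leaves and all $a$. It equals $1/2$ for a time at least $1/(9S)$. Hence the number $\gamma=6S\int_{\text{leaf}}\psi(p_a)$ is independent of the leaf and of $a$, and $1\le\gamma\le3$. Define
$$
r_c=6S\int_0^t\bigl[\psi(p_1-q_c)-\psi(p_3-q_c)\bigr],\qquad
A=6S\int_0^t\psi\Bigl(p_2-\sum_cr_c\Bigr).
$$

The integrand of $r_c$ vanishes outside the leaves and on leaves satisfying $c$, since both arguments are then at most $-1/2$. On a leaf violating $c$, the signal $r_c$ rises from $0$ to $\gamma$ in the first third, stays there in the second, and returns to $0$ in the last. In particular, $r_c\ge0$.

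It follows that $A$ gains $\gamma$ on each satisfying leaf and is constant elsewhere. This proves part 1. The signals $p_a$, $r_c$, and $A$ have depths $D+2$, $D+3$, and $D+4$. The size and magnitude bounds follow from the formulas, since $S=2^{O(V)}$. □

### A.5 Simulation by one neuron

Let $\sigma$ be tame of order $k\ge2$, and let $b$ be a breakpoint at which $\sigma^{(k+1)}$ jumps.

**Lemma 5 (Simulation).** *There is a constant $C_1$ with the following property. Let an integrator network with $G$ nodes and depth $D\ge1$ be $H$-bounded on $[0,T_0]$. Let $\tau\le H^{-C_1D}$ be a power of $1/2$. Then there are a single-neuron instance of size $O(G)$ and linear functionals $\hat f_g$, each with coefficients of absolute sum at most $\tau^{-4k^D}$, such that*
$$
|\hat f_g(w(\tau t))-f_g(t)|\le\sqrt\tau\qquad(0\le t\le T_0).
$$
*Every initial weight is $b+O(\tau)$. The instance and the functionals are computable to $p$ bits in time polynomial in $p$, $k^D\log(1/\tau)$, and the length of the network's description.*

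*Proof.* **Labels.** The one-sided Taylor expansions at $b$ give
$$
\sigma'(b+x)=Q(x)+\varphi(x)/\rho+O(|x|^{k+1}),
$$
where $Q$ is a polynomial of degree at most $k$ and $\rho\ne0$ is polynomial-time computable. Set $y_\pm=\sigma(b)\mp\rho$. The derivatives of the two corresponding square losses are
$$
\chi_\pm(x):=(\sigma(b+x)-y_\pm)\,\sigma'(b+x)=\pm\rho\sigma'(b)+Q_\pm(x)\pm\varphi(x)+O(|x|^{k+1}), \tag{6}
$$
where $Q_\pm$ are polynomials with $Q_\pm(0)=0$.

We will isolate $\varphi$ by combining dilated copies of a sample. Let $\mathcal S=\{\pm1,\dots,\pm(k+1)\}$. A polynomial of degree at most $k$ that agrees with $\varphi$ on the positive half of $\mathcal S$ is $x^k$, which disagrees with $\varphi$ on the negative half. Linear algebra therefore gives rational constants $c_\lambda$, for $\lambda\in\mathcal S$, with
$$
\sum_\lambda c_\lambda\lambda^j=0\quad(0\le j\le k),\qquad\sum_\lambda c_\lambda\varphi(\lambda)=-1. \tag{7}
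$$

**Scales and samples.** Define
$$
\eta_0=\tau,\qquad\epsilon_j=\tau\eta_{j-1},\qquad\eta_j=\tau\epsilon_j^k .
$$
Induction gives $\eta_j\ge\tau^{4k^j-3}$. Write $\epsilon_g$ and $\eta_g$ for the scales at the depth of $g$. Whenever $a_{gg'}\ne0$, we have $\epsilon_g\le\tau\eta_{g'}$.

There is one weight $w_{g,\lambda}=b+\beta_{g,\lambda}$ for each node $g$ and each $\lambda\in\mathcal S$. Initially $\beta_{0,\lambda}=-\tau\varphi(\lambda)$, and all other $\beta_{g,\lambda}$ are zero. Put
$$
\hat f_g=\eta_g^{-1}\sum_\lambda c_\lambda w_{g,\lambda}=\eta_g^{-1}\sum_\lambda c_\lambda\beta_{g,\lambda},\qquad
\hat v_g=\sum_{g'}a_{gg'}\hat f_{g'} .
$$
Initially $\hat f_g=f_g(0)$ for every $g$. For each $g\neq0$ and each $\lambda$, include two samples, specified by their preactivations:
$$
\langle x,w\rangle=w_{g,\lambda}+\lambda\epsilon_g\hat v_g\ \text{ with label }y_+,\qquad
\langle x,w\rangle=w_{g,\lambda}\ \text{ with label }y_- .
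$$
Every feature vector has $\|x\|_1\le1+O(\tau H)\le2$. The stated bounds on size, coefficients, and construction time follow.

**The flow.** Evaluate all quantities at $w(\tau t)$ and differentiate in $t$. The flow becomes
$$
\beta_{g,\lambda}'=-\tau\bigl[\chi_+(\beta_{g,\lambda}+\lambda\epsilon_g\hat v_g)+\chi_-(\beta_{g,\lambda})\bigr]-R_{g,\lambda}. \tag{8}
$$
The bracket is absent for $g=0$. The feedback from deeper nodes is
$$
R_{g,\lambda}=\frac{\tau c_\lambda}{\eta_g}\sum_{e}a_{eg}\epsilon_e\sum_{\lambda'\in\mathcal S}\lambda'\,\chi_+(\beta_{e,\lambda'}+\lambda'\epsilon_e\hat v_e).
$$

Work on the maximal initial subinterval of $[0,T_0]$ on which
$$
|\hat v_g|\le2H,\qquad|\beta_{g,\lambda}|\le\epsilon_g\qquad\text{for all }g\ne0,\ \lambda\in\mathcal S. \tag{9}
$$
Write $O_H(x)$ for a quantity of magnitude at most $H^Cx$, where $C$ depends only on $\sigma$. We choose $C_1$ sufficiently large after these exponents have been fixed.

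Since $\sum_{\lambda'}\lambda'=0$, the constant term of $\chi_+$ cancels in the inner sum defining $R_{g,\lambda}$. That sum is therefore $O_H(\epsilon_e)$. As $\epsilon_e\le\tau\eta_g$, we obtain
$$
R_{g,\lambda}=O_H(\tau^3\eta_g). \tag{10}
$$
In particular, $\hat f_0=1+O_H(\tau)$. The constant terms also cancel in the bracket of (8). Integration gives
$$
\beta_{g,\lambda}=O_H(\tau\epsilon_g)\qquad(g\ne0). \tag{11}
$$

**Removing the polynomial response.** Fix $g\neq0$ and omit its index. Regard $\hat v(t)$ as a given function. For complex $|\lambda|\le1/(2H\epsilon)$, solve
$$
\tilde\beta'=-\tau\bigl[Q_+(\tilde\beta+\lambda\epsilon\hat v)+Q_-(\tilde\beta)\bigr],\qquad\tilde\beta(0,\lambda)=0 .
$$
The right side is $O(\tau)$ while $|\tilde\beta|\le1$. Hence the solution exists throughout our interval, is $O_H(\tau)$, and is holomorphic in $\lambda$. By Cauchy's estimates, its Taylor remainder after degree $k$ in $\lambda$ is $O_H(\tau\epsilon^{k+1})$ on $\mathcal S$. By (7),
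$$
\sum_\lambda c_\lambda\tilde\beta(t,\lambda)=O_H(\tau\epsilon^{k+1})=O_H(\tau\eta). \tag{12}
$$

For $\lambda\in\mathcal S$, let $E_\lambda=\beta_\lambda-\tilde\beta(\cdot,\lambda)$. By (11),
$$
\varphi(\beta_\lambda+\lambda\epsilon\hat v)=\epsilon^k\varphi(\lambda)\varphi(\hat v)+O_H(\tau\epsilon^k),\qquad\varphi(\beta_\lambda)=O_H(\tau\epsilon^k).
$$
Subtracting the two differential equations and using (6) and (10) gives
$$
E_\lambda'=O(\tau|E_\lambda|)-\eta\,\varphi(\lambda)\varphi(\hat v)+O_H(\tau\eta).
$$
Since $\tau T_0\le1$, Gronwall's inequality yields $E_\lambda=O_H(\eta)$. The first term can thus be absorbed into the last. Integrate, sum against $c_\lambda/\eta$, and use (7) and (12). The result is
$$
\hat f_g(t)=\int_0^t\varphi(\hat v_g(s))\,ds+O_H(\tau). \tag{13}
$$

**Closing the estimates.** Let $d_j$ be the supremum of $|\hat f_g-f_g|$ over our time interval and all nodes of depth at most $j$. On $[-2H,2H]$, the function $\varphi$ is $H^{O(1)}$-Lipschitz. Hence (13) gives $d_j\le H^C(\tau+d_{j-1})$ for a constant $C$, and $d_0\le H^C\tau$. For large $C_1$ it follows that $d_D\le H^{O(D)}\tau\le\sqrt\tau$.

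Consequently $|\hat v_g|\le H+H\sqrt\tau<2H$. By (11), the other inequality in (9) is also strict. The interval is therefore all of $[0,T_0]$. □

### A.6 The endpoint lower bound

*Proof of Theorem 2.* Take an $r$-CNF formula with $V_0$ variables and $O(V_0^r)$ distinct clauses, where $V_0$ is large. Set
$$
\mu=\sqrt{V_0\log_2k/\alpha}+O(1),\qquad D=\lceil V_0/\mu\rceil,\qquad V=D\mu ,
$$
with $\mu$ an integer, and add unused variables to reach $V$. Then $V=(1+o(1))V_0$ and $k^D=O(2^{\alpha\mu})$.

Apply Lemma 4. Then apply Lemma 5 with depth $D+4$ and with $\tau=2^{-\Theta(DV)}$ small enough that also $H\sqrt\tau=o(1)$. We obtain linear functionals $\hat A$ and $\hat u$ whose values at $w(\tau t)$ are within $H\sqrt\tau$ of $A(t)$ and $u(t)$. Their coefficients have absolute sum at most $2^{n_0}$, where $n_0=O(k^DV^2)$.

Choose a large constant $c$, depending on $r$ and $\alpha$, and set $m=2^\mu V^c$ and $n=\lceil m^\alpha\rceil$. Then $m$ exceeds the size of the instance, and $n\ge2n_0+V^3$. Pad to $m$ samples with copies of a sample that reads one fresh weight, initially $0$, and has label $\sigma(0)$. These choices give
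$$
\log_2\bigl(m^{\log_kn}\bigr)=(1+o(1))\frac{\alpha\mu^2}{\log_2k}=(1+o(1))V. \tag{14}
$$

Set $T=\tau$. The Lipschitz bound in the proof of Corollary 1 is $m^{O(1)}=2^{O(\sqrt V)}$, so $\Lambda=1$ is valid. The gradient is also $m^{O(1)}$-Lipschitz in the data. We may therefore round all inputs to $n+O(\log m)$ bits while moving the trajectory by at most $2^{-n}$. The whole reduction takes time $m^{O(1)}=2^{o(V)}$.

Applying $\hat A$ to a $2^{-n}$-approximation of $w(T)$ gives $A(1)+o(1)$, which decides satisfiability. By (14), time $O(m^{(1-\varepsilon)\log_kn})$ would solve $r$-SAT in time $2^{(1-\varepsilon+o(1))V_0}$ for every $r$. Time $m^{o(\log m)}$ would solve 3-SAT in time $2^{o(V_0)}$. This proves parts 1 and 2.

For part 3, let $\tilde w$ be a piecewise polynomial approximation. The function $\hat u(\tilde w(\tau t))-1/2$ has opposite signs at the two ends of each of the $2^V$ intervals in Lemma 4. Each interval therefore contains a boundary between pieces or a root of a nonzero polynomial piece. Hence $\sum(1+\deg)\ge2^V$, and (14) completes the proof. □

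### A.7 Amplification by a saddle

*Proof of Theorem 3.* Use the instance of Appendix A.6 before rounding, with $b=0$ and with three fewer padding samples. Now put $T=\lceil m^\alpha\rceil\le2^V$. Throughout, $o(1)$ refers to $V\to\infty$. Note that $\sqrt\tau\,m^{O(1)}=o(1)$.

**Slowing the simulation.** Multiply the features by $\sqrt\tau$ and divide the initial weights by $\sqrt\tau$. The weights remain bounded because $b=0$. The new loss $J_1$ has trajectory $\bar w(t)=w(\tau t)/\sqrt\tau$. On the Euclidean unit ball about $\bar w(0)$, its gradient is $O(m\sqrt\tau)$ and its Hessian is $O(m\tau)$.

Since $T\ge2n_0+V^3$, rescaling $\hat A$ gives a vector $\omega$ with $\|\omega\|_2\le\tau$ and
$$
\bigl|\langle\omega,\bar w(t)\rangle-e^{-T}A(t)\bigr|\le e^{-T}H\sqrt\tau\qquad(0\le t\le T). \tag{15}
$$

**The saddle.** Choose a rational $a_0$ that is not a breakpoint and has $\sigma''(a_0)\ne0$. Add two weights with initial value $(a_0,0)$, and three samples with features $(1,1)$, $(1,-1)$, and $(1,0)$. Choose their labels so that the residuals $\sigma(a_0)-y$ are $R$, $R$, and $-2R$. At $(a_0,0)$, their loss has gradient zero and Hessian
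$$
\operatorname{diag}\bigl(3\sigma'(a_0)^2,\ 2\sigma'(a_0)^2+2R\sigma''(a_0)\bigr).
$$
Fix the constant $R$ so that the second entry is $-1$. As a function of the displacement from $(a_0,0)$, this loss $W$ satisfies
$$
-\nabla W(\xi)=(-\kappa\xi_1,\ \xi_2)+O(|\xi|^2),\qquad\kappa\ge0 .
$$

Give the three samples the features $\omega$, $-\omega$, and $0$ on the old weights. Let $a$ be the displacement of the new weights. The total loss is $J_1(w)+W(\xi)$, where $\xi=a+(0,\langle\omega,w\rangle)$. Its flow is
$$
a'=-\nabla W(\xi),\qquad w'=-\nabla J_1(w)-\omega\,\partial_2W(\xi).
$$

**Growth.** Put $Z=e^{-T}\max\{A(1),H\sqrt\tau\}$, so that $|\langle\omega,\bar w\rangle|\le2Z$ by (15). Fix a small constant $r_0>0$ depending only on $\sigma$. We claim that
$$
|\xi(t)|\le6Ze^t\qquad\text{whenever }t\le T\text{ and }Ze^t\le r_0 .
$$
This holds initially. As long as it holds, Gronwall's inequality gives $\|w-\bar w\|_2=O(\tau Ze^t)$. Variation of constants then gives
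$$
a_1(t)=O(r_0)Ze^t,\qquad
a_2(t)=\int_0^te^{t-s}\langle\omega,\bar w(s)\rangle\,ds+O(r_0+\tau^2T)Ze^t. \tag{16}
$$
For small $r_0$ and large $V$, it follows that $|a|\le3Ze^t$ and $|\xi|<6Ze^t$. Continuity proves the claim.

Suppose that the formula is unsatisfiable. Then $Ze^T=H\sqrt\tau=o(1)$. Thus $\xi$ and $w-w(0)$ are $o(1)$ throughout $[0,T]$, and the loss falls by $o(1)$.

Suppose that it is satisfiable. Then $Z=e^{-T}A(1)$ with $1\le A(1)\le2^{O(V)}$. The time $t_*$ defined by $Ze^{t_*}=r_0$ is at most $T$ and tends to infinity. Since $A\ge0$ and $A(s)=A(1)$ for $s\ge1$, equations (15) and (16) give
$$
a_2(t_*)\ge r_0\bigl(e^{-1}-O(r_0)-o(1)\bigr)\ge r_0/4,\qquad|a_2(t_*-4)|\le3e^{-4}r_0\le r_0/8 .
$$
By (4), the loss falls by at least $r_0^2/256$.

Take $\gamma_0=r_0^2/1024$. The horizon and all relevant Lipschitz bounds are $m^{O(1)}$. Rounding the inputs to $m^{O(1)}$ bits therefore changes the fall in loss by $o(1)$. The two cases of the theorem decide satisfiability, and (14) with $T$ in place of $n$ gives both lower bounds. □

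## B Additional results

**Proposition 1 (Convex losses and trainable biases).** *For $\sigma(x)=\max(x,0)^{k+1}$ with $k\ge2$, Theorem 2 holds even when the training loss is convex. For every $\sigma$ in Theorem 2, that theorem also holds for a neuron with a trainable bias.*

*Proof.* Lemma 5 uses only two properties of $\chi_-$: it satisfies $\chi_-(0)=-\chi_+(0)$, and it is a polynomial up to an error $O(|x|^k)$. For $\max(x,0)^{k+1}$ we have $\sigma'(0)=0$ and $\rho>0$, so we may take $y_-=y_+=-\rho$. All labels are then nonpositive. Each term of the loss is the square of a nonnegative convex function, and is therefore convex.

For the second statement, $\sum_\lambda c_\lambda=0$ implies that every feature vector has coordinate sum $1$ before rounding. Pad the dimension to a power of two $d$, which is at most $m$ for large $c$. Let $U$ be a $d\times d$ Hadamard matrix whose first row consists of ones. Replace each $x$ by $Ux$ and $w(0)$ by $Uw(0)/d$. All entries remain bounded, and the first feature of every sample is $1$, so the first weight is a bias. The new trajectory is $Uw(dt)/d$. Dividing $T$ by $d$ and increasing $n_0$ by $\log_2d$ preserves the proof. □

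## C Additional related work

The closest lower bound is that of Kawamura et al. (2014), who obtain counting-hierarchy hardness for $C^k$ equations with polynomial-time computable right-hand sides. Two ideas in our reduction come from their work: storing successive layers at exponentially spaced digit positions, and undoing a stored value after it has been read. Their right-hand side can perform an arbitrary polynomial-time computation at each instant. Ours is the gradient of one neuron, so the flow must generate its own clocks and evaluate the formula itself.

Šíma and Orponen (2003) simulate discrete computation by continuous symmetric Hopfield networks over long times, using decreasing weights to suppress feedback. Lemma 5 uses the same principle and also cancels the polynomial part of the activation's response. Multiplying oscillations by composition is familiar from depth separation (Telgarsky, 2016). Splitting a formula's variables into blocks is standard in SETH reductions (Pătraşcu and Williams, 2010).

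Freezing a branch during a step and locating events on an interpolating polynomial are established numerical techniques (Park and Barton, 1996). Guglielmi and Hairer (2022) give a recent solver for piecewise smooth systems. Repeatedly solving with a fixed pattern and then updating it resembles active-set Newton methods (Hintermüller et al., 2002). Theorem 1 combines these ideas with increasing accuracy to obtain a worst-case bound that does not depend on the true number of events.

Other complexity results on training concern global optimization (Blum and Rivest, 1992), finding stationary points (Fearnley et al., 2022), quadratic barriers for risk minimization and gradient evaluation (Backurs et al., 2017), and bit growth in deep networks (Doron-Arad and Mossel, 2026). The problem studied here is to follow one prescribed trajectory whose gradient is easy to evaluate.
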